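\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\eins}{\boldsymbol{1}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\Med}{\operatorname{Median}}
\newcommand{\Cov}{\operatorname{Cov}}

\title{\bf Medians Across Scales: Sharp Rates for Robust Density Estimation under the Outlier Proportion Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

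\begin{document}
\maketitle

\begin{abstract}
The outlier proportion exponent $\beta$ of Wen, Betken and Huang limits the share of outliers in any fixed set, while allowing the outliers to be dependent. We determine, up to constants, the minimax $L_q$-rate for H\"older densities under this condition, for every smoothness, every $\beta\in[0,1]$, every $q\in[1,\infty]$ and every polynomially small outlier proportion. Dependence among the outliers costs nothing in $L_1$ and $L_\infty$. For $0<\beta<1$, however, it polynomially enlarges the contamination term in every norm in between. For independent outliers there is a phase transition at $q=1/(1-\beta)$, where a logarithm is unavoidable. One estimator, which takes \textit{medians across scales}, attains all of these rates without knowing $\beta$, $q$, the number of outliers or their dependence. We also find, up to logarithms, the best rate that any tuning of the median of forests can reach. It is faster than the published bound, slower than the minimax rate whenever $d\ge2$ and $q=\infty$, unless $\beta=1$, and attained when no median is taken.

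\medskip
\noindent{\bf Keywords:} density estimation; minimax lower bound; dependent outliers; random forest; median of means
\end{abstract}

\section{Introduction}

The damage that a proportion $\varepsilon$ of outliers does to a density estimate depends on how tightly they can cluster. For $\alpha$-H\"older densities on $\mathbb{R}^d$, minimax theory has concentrated on two extremes. Under arbitrary contamination with $d=1$, \citet{CGR} show that the cost is $\varepsilon$ in $L_1$, and \citet{LG} show that it is $\varepsilon^{\alpha/(\alpha+1)}$ at a point. \citet{ZR} treat Nikol'skii classes with kernel estimators. When the contamination has a bounded density, \citet{USP} show that the cost is $\varepsilon$ for a large family of losses.

Even the first extreme is incomplete. For H\"older densities and $1<q<\infty$, \citet[Eq.~(18)]{USP} place the $L_q$-cost between $\varepsilon^{(\alpha+d/q)/(\alpha+d)}$ and $\varepsilon^{\alpha/(\alpha+d-d/q)}$ and leave the gap open. The closest sharp result that we know concerns Lipschitz regression with corrupted responses. There \citet{ZW} reach the first expression for $q=2$, up to logarithms, by projecting a pilot estimate onto the Lipschitz class.

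\citet{WBH} connect the two extremes by an \textit{outlier proportion exponent} $\beta$: with high probability, a fixed set of volume $a$ receives a share of at most about $a^\beta$ of the outliers. The outliers need not be independent. Their estimator, \textit{medians of forests for robust density estimation} (MFRDE), applies the median-of-means principle, used for kernels by \citet{HLM}, to centered random forests. For $\alpha\le1$ they state the $L_\infty$-bound
\begin{equation}\label{eq:WBH}
(\log n)^{3/2}\Bigl(n^{-\frac{\alpha'}{2\alpha'+d}}+\varepsilon^{\frac{\alpha'}{2(1+\beta)\alpha'+d(1-\beta)}}\Bigr),
\qquad \alpha':=\frac{1-2^{-\alpha}}{\log 2},
\end{equation}
and give no lower bound.

We ask how far \eqref{eq:WBH} can be improved, both by retuning MFRDE and by replacing it. The answer has three parts.

\textit{(i)} We prove lower bounds for all estimators, all $\beta$ and all $q$. They show that the outlier proportion exponent defines two different problems. For independent outliers it controls all unions of grid cubes at once. Dependent outliers can share a random hiding place, and then it essentially controls single cubes only. For $0<\beta<1$ and $1<q<\infty$, the two problems have different exponents.

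\textit{(ii)} We match every one of these bounds, up to constants, with one estimator called \textit{medians across scales for robust density estimation} (MSRDE). The case $\beta=0$ closes the above gap of \citet{USP} for compactly supported H\"older densities and $L_q$-loss.

\textit{(iii)} We determine the exponents of optimally tuned MFRDE, in every $L_q$ and for both kinds of outliers. The lower bound covers all subsampling sizes, depths and numbers of trees. It shows that the median over subsamples improves the worst-case rate of the forest by at most a logarithmic factor.

\subsection{Notations}

Let $\mu$ be Lebesgue measure and $B:=[0,1]^d$. All $L_q$-norms and inner products are taken on $B$. A dyadic cube of level $j$ has side $2^{-j}$, and $Q_j(x)$ is the one containing $x$. For $\alpha>0$ and $\ell:=\lceil\alpha\rceil-1$, put
\[
\|g\|_{C^\alpha}:=\max_{|k|\le\ell}\sup_{\mathbb{R}^d}|\partial^kg|+\max_{|k|=\ell}\sup_{x\ne y}\frac{|\partial^kg(x)-\partial^kg(y)|}{|x-y|_\infty^{\alpha-\ell}} .
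\]
We fix a $C^\infty$ density $\psi$ on $\mathbb{R}^d$ that is positive exactly on the interior of $B$. Its translate and dilate to a cube $Q$, again of mass one, is $\psi_Q$.

The constants $c,C$, and those in $\lesssim$ and $\asymp$, depend only on the fixed parameters $\alpha,d,L,\beta,c_U,q,\kappa$ introduced below. We write $a\lessapprox b$ for $a\le C(\log n)^Cb$, and $n$ is always sufficiently large. By Chernoff's bound we mean that a sum $Z$ of independent $[0,1]$-valued variables satisfies $\PP(Z\ge s)\le(e\E Z/s)^s$. This is at most $2^{-s}$ if $s\ge6\E Z$.

\section{Methodology}\label{sec:method}

We observe $X_1,\dots,X_n\in B$. An unknown, non-random set $\cO\subset\{1,\dots,n\}$ indexes the outliers. The remaining observations are i.i.d.\ with density $f$, and the outliers may depend on them. We assume $|\cO|\le\varepsilon n$, where $\varepsilon n$ is an integer, and write
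\[
\nu:=\frac1n\sum_{i\in\cO}\delta_{X_i}.
\]

\subsection{Medians of Forests}

We first recall MFRDE. A tree of depth $p$ is grown from $B$ in $p$ rounds. In each round, every cell is halved along an independently and uniformly chosen axis. For $T$ independent trees, let $A^t(x)$ be the leaf of tree $t$ containing $x$, and let
\[
K(x,y):=\frac{2^p}{T}\sum_{t=1}^T\eins\{y\in A^t(x)\}.
\]
The sample is split uniformly at random into $S=n/m$ blocks of size $m$. The trees, the split and the data are independent. Each block yields the average of $K(x,X_i)$ over its members, and $\cM(x)$ is the $\lceil S/2\rceil$-th smallest of these averages. The estimator is $f_\cM:=\cM/I$ with $I:=\int\cM$, and $f_\cM:=0$ if $I=0$. For $m=n$ it is the ordinary forest estimator.

\subsection{Medians Across Scales}

Let $\Pi_j$ be the orthogonal projection onto the functions that are polynomials of degree at most $\ell$ on each dyadic cube of level $j$. Denote its kernel by $k_j$. By scaling and Taylor's theorem, there is $c_0=c_0(\alpha,d)\ge1$ with
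\begin{equation}\label{eq:proj}
|k_j(x,y)|\le c_02^{jd}\eins\{y\in Q_j(x)\},\qquad
\|\Pi_jg-g\|_\infty\le c_0\|g\|_{C^\alpha}2^{-j\alpha}.
\end{equation}
Put $F_j(x):=n^{-1}\sum_ik_j(x,X_i)$, which is a histogram when $\alpha\le1$. For a bound $L\ge1$ on $\|f\|_{C^\alpha}$, set
\[
\lambda_j:=2^{\alpha+2}c_0L\,2^{-j\alpha},\qquad J:=\Bigl\lfloor\frac{\log_2n}{2\alpha+d}\Bigr\rfloor .
\]
With $\Pi_{-1}:=0$, \eqref{eq:proj} gives
\begin{equation}\label{eq:incr}
\|\Pi_jf-\Pi_{j-1}f\|_\infty\le\lambda_j/2\qquad(j\ge0).
\end{equation}
Algorithm \ref{alg} follows $F_0,F_1,\dots$ from coarse to fine, but moves by at most $\lambda_j$ at level $j$. Comparing scales is the idea behind Lepski's method, a variant of which \citet{LG} use to adapt to $\varepsilon$ at a point.

\begin{algorithm}[h]
\caption{Medians Across Scales for Robust Density Estimation (MSRDE)}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} data $X_1,\dots,X_n$; smoothness $\alpha$; radius $L$.
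\STATE Set $\hat f_{-1}:=0$.
\FOR{$j=0,\dots,J$}
\STATE $\hat f_j(x):=\Med\bigl(\hat f_{j-1}(x)-\lambda_j,\ F_j(x),\ \hat f_{j-1}(x)+\lambda_j\bigr)$.
\ENDFOR
\STATE \textbf{Output:} $\hat f:=\hat f_J$.
\end{algorithmic}
\end{algorithm}

If a density is required, one can normalize the positive part of $\hat f$. This increases $\|\hat f-f\|_q\wedge1$ by at most a constant factor.

The local effect of the outliers is described by a stopping-time construction in the manner of \citet{CZ}.

\begin{definition}[\textbf{Outlier Profile}]
A dyadic cube $Q$ of level $j\le J$ is \textit{overloaded} if $\nu(Q)\ge2^{-j\alpha}\mu(Q)$. The \textit{outlier profile} is
\[
G_\nu(x):=\max\{2^{-j\alpha}:0\le j\le J,\ Q_j(x)\text{ is overloaded}\},\qquad\max\emptyset:=0.
\]
\end{definition}

An overloaded cube holds enough outliers to imitate a H\"older bump of its own size.

\section{Theoretical Results}\label{sec:results}

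We use the two assumptions of \citet{WBH}, rescaled to the unit cube and with any $\alpha>0$ allowed.

\begin{assumption}[\textbf{Outlier Proportion Exponent}]\label{ass:out}
Let $\beta\in[0,1]$. For each fixed Borel set $A\subset B$ with $\mu(A)>0$,
\[
\PP\Bigl(n\nu(A)\le c_U\bigl(|\cO|\mu(A)^\beta\vee\log n\bigr)\Bigr)\ge1-1/n .
\]
\end{assumption}

The exceptional event depends on $A$, as it does in the examples of \citet{WBH}. If it did not, tiny neighborhoods of the outliers would force $|\cO|\le c_U\log n$ whenever $\beta>0$.

\begin{assumption}[\textbf{H\"older Continuity}]\label{ass:hol}
The density $f$ lies in the class $\cF$ of densities on $\mathbb{R}^d$ that vanish outside $B$ and satisfy $\|f\|_{C^\alpha}\le L$.
\end{assumption}

To exclude degenerate classes, we take $L$ and $c_U$ larger than constants depending on $\alpha$ and $d$. The \textit{general model} consists of all laws satisfying both assumptions with $|\cO|\le\varepsilon n$. The \textit{independent model} requires in addition that the outliers be mutually independent. In either model, the risk is
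\[
R_q(\tilde f):=\sup\E\bigl[\|\tilde f-f\|_q\wedge1\bigr],
\]
with the supremum taken over that model. An error bound $a$ that holds with probability $1-2/n$ implies $R_q\le a+2/n$. Our lower bounds therefore also limit high-probability statements such as \eqref{eq:WBH}.

The following outlier densities turn out to be least favorable. Let $v:=2^{-jd}$.

\begin{example}[One Cluster]\label{ex:one}
Let $u:=v^\beta\psi_Q+(1-v^\beta)\psi$ for a fixed cube $Q$ of level $j$.
\end{example}

\begin{example}[One Cluster per Scale]\label{ex:scale}
For $0<\beta<1$, let $u$ be the density proportional to $\sum_{i=1}^j2^{-id\beta}\psi_{Q_i}$, where $Q_i:=[2^{-i},2^{1-i})^d$.
\end{example}

\begin{example}[Hidden Clusters]\label{ex:hidden}
For $0<\beta<1$, let $N:=\lceil v^{-\beta}\rceil$. Form $N$ disjoint groups of $\lfloor1/(Nv)\rfloor$ cubes of level $j$. Draw one cube $Q_i$ uniformly from each group, independently, and put $u:=N^{-1}\sum_i\psi_{Q_i}$.
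\end{example}

Every realization of the last density puts all its mass on a set of volume about $v^{1-\beta}$, so it is inadmissible for independent outliers. Outliers that share one random draw of $u$ can nevertheless satisfy Assumption \ref{ass:out}, because a small fixed set is unlikely to catch many of the cubes.

Our first theorem needs no condition on the outliers. Write $r_q(n):=n^{-\alpha/(2\alpha+d)}$ for $q<\infty$ and $r_\infty(n):=(n/\log n)^{-\alpha/(2\alpha+d)}$.

\begin{theorem}[\textbf{Pointwise Error Bound}]\label{thm:point}
Under Assumption \ref{ass:hol}, there is a function $\Xi$, determined by $f$ and the inliers, such that $\E\|\Xi\|_q\lesssim r_q(n)$ for each $q\in[1,\infty]$ and, for every position of the outliers,
\[
|\hat f(x)-f(x)|\lesssim\Xi(x)+|\cO|/n+G_\nu(x)\qquad\text{for all }x\in B.
\]
\end{theorem}

The rates are expressed through
\begin{equation}\label{eq:dq}
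d_q:=\begin{cases}
d(1-\beta)(1-1/q)&\text{in the general model},\\
d(1-\beta-1/q)_+&\text{in the independent model}.
\end{cases}
\end{equation}
In both models $d_\infty=d(1-\beta)$. The \textit{critical case} is the independent model with $0<\beta<1$ and $q=1/(1-\beta)$.

\begin{theorem}[\textbf{Minimax Rates}]\label{thm:minimax}
Fix $\alpha>0$, $\beta\in[0,1]$, $q\in[1,\infty]$ and $\kappa>0$. In each of the two models, uniformly in $0\le\varepsilon\le n^{-\kappa}$,
\[
\inf_{\tilde f}R_q(\tilde f)\ \asymp\ R_q(\hat f)\ \asymp\ r_q(n)+
\begin{cases}
\varepsilon\,(\log(1/\varepsilon))^{1/q}&\text{in the critical case},\\[2pt]
\varepsilon^{\,1-d_q/(\alpha+d_\infty)}&\text{otherwise}.
\end{cases}
\]
The infimum is over all estimators, including randomized ones, and the last term is zero for $\varepsilon=0$. The upper bound for $\hat f$ holds for all $\varepsilon\le1/2$.
\end{theorem}

The two lines of \eqref{eq:dq} differ exactly when $0<\beta<1$ and $1<q<\infty$. An analysis in $L_1$ or $L_\infty$ therefore cannot detect the cost of dependence. Exchangeable outliers that are independent of the inliers already cause this cost.

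For $\beta=0$, Assumption \ref{ass:out} is void and the last term is $\varepsilon^{(\alpha+d/q)/(\alpha+d)}$. Since $\hat f$ does not use $\varepsilon$, this upper bound passes to Huber's mixture model by conditioning on the labels and applying Jensen's inequality. Thus it is the lower bound of \citet{USP} that is sharp.

\begin{theorem}[\textbf{Exact Exponents of MFRDE}]\label{thm:forest}
In the setting of Theorem \ref{thm:minimax}, let $\alpha\le1$ and put
\[
\rho:=1-\frac{1-2^{-\alpha}}d,\qquad\alpha_*:=-d\log_2\rho,\qquad
\varphi:=n^{-\alpha_*/(2\alpha_*+d)}+\varepsilon^{\,1-d_q/(\alpha_*+d_q)} .
\]
Then, in each of the two models,
\[
\varphi\ \lessapprox\ \inf_{m,p,T}R_q(f_\cM)\ \lessapprox\ \varphi .
\]
The upper bound is attained with $m=n$.
\end{theorem}

We have $\alpha'<\alpha_*\le\alpha$, with $\alpha_*=\alpha$ only for $d=1$. So both exponents in \eqref{eq:WBH} can be improved by retuning. For instance, when $\beta=1$ the term $\varepsilon^{1/4}$ becomes $\varepsilon$.

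Two losses remain relative to Theorem \ref{thm:minimax}. First, elongated leaves replace $\alpha$ by $\alpha_*$. This effect and the factor $\rho^p$ are known for uncontaminated regression forests; see \citet{Biau}, \citet{Klu}, who proves a matching lower bound in the Lipschitz case, and \citet{NRT}. Second, $d_q$ replaces $d_\infty$ in the denominator. Hence MFRDE has a suboptimal contamination exponent whenever $0<d_q<d_\infty$, even for $d=1$.

Table \ref{tab} gives an example. There, up to a logarithm, the clean $L_2$-rate $n^{-1/4}$ survives $n^{3/4}$ independent outliers, but only $n^{2/3}$ dependent ones.

\begin{table}[h]
\centering
\begin{tabular}{lcccc}
\toprule
&$L_1$&$L_2$, independent&$L_2$, general&$L_\infty$\\
\midrule
Implied by \eqref{eq:WBH}&0.228&0.228&0.228&0.228\\
Optimally tuned MFRDE&1&1&0.624&0.454\\
Minimax, attained by MSRDE&1&1&3/4&1/2\\
\bottomrule
\end{tabular}
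\caption{Exponent of $\varepsilon$ for $d=2$, $\alpha=1$, $\beta=1/2$, ignoring logarithms.}\label{tab}
\end{table}

\section{Error Analysis}

This section derives the three theorems from a series of lemmas, whose proofs are in Appendix \ref{app}.

\subsection{Error Analysis for MSRDE}\label{sec:upper}

\subsubsection{Bounding the Sample Error Term}

Let $\xi_j(x):=n^{-1}\sum_{i\notin\cO}\bigl(k_j(x,X_i)-\Pi_jf(x)\bigr)$. Then
\begin{equation}\label{eq:decomp}
a_j:=F_j-\Pi_jf=\xi_j-\frac{|\cO|}n\,\Pi_jf+\int k_j(\cdot,y)\,\nu(dy).
\end{equation}

\begin{lemma}\label{lem:noise}
The function $\Xi:=2^{-J\alpha}+\max_{j\le J}\bigl(|\xi_j|\wedge2^{-j\alpha}\bigr)$ satisfies $\E\|\Xi\|_q\lesssim r_q(n)$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:point}]
Fix $x$ and omit it from the notation. Put $e_j:=\hat f_j-\Pi_jf$, so that $e_{-1}=0$. By construction, $e_j$ is the point closest to $a_j$ in the interval with center $e_{j-1}-(\Pi_jf-\Pi_{j-1}f)$ and radius $\lambda_j$. By \eqref{eq:incr}, we always have $|e_j-e_{j-1}|\le3\lambda_j/2$. Moreover, if $|e_{j-1}|\le\lambda_j/2$, then the interval contains $0$, and so $|e_j|\le|a_j|$.

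Let $\tau$ be the first $j\le J$ with $|a_j|>\lambda_{j+1}/2$, and let $\tau:=J+1$ if there is none. By induction, $|e_j|\le\lambda_{j+1}/2$ for $j<\tau$. Consequently
\[
|\hat f-f|\le\frac{\lambda_\tau}2+\frac32\sum_{j\ge\tau}\lambda_j+c_0L2^{-J\alpha}\lesssim2^{-\tau\alpha}.
\]
If $\tau=J+1$, then $2^{-\tau\alpha}\le\Xi$. If $\tau\le J$ and $Q_\tau(x)$ is overloaded, then $2^{-\tau\alpha}\le G_\nu$. In the remaining case, the last term of \eqref{eq:decomp} at $j=\tau$ has modulus at most $c_02^{-\tau\alpha}\le\lambda_{\tau+1}/4$. Then $\lambda_{\tau+1}/4\le|\xi_\tau|+C|\cO|/n$, which gives $2^{-\tau\alpha}\lesssim\Xi+|\cO|/n$.
\end{proof}

\subsubsection{Bounding the Outlier Term}

The two models part ways in the next lemma.

\begin{lemma}\label{lem:count}
Let $\cA$ be a non-random finite family of sets of volume at least $v$, and let $b:=\log n/(nv)$. With probability at least $1-|\cA|/n$,
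\begin{equation}\label{eq:count}
\nu(A)\lesssim\varepsilon\mu(A)^\beta+b\mu(A)
\end{equation}
holds for all $A\in\cA$. In the independent model, with the same probability, it holds for all disjoint unions of members of $\cA$.
\end{lemma}

\begin{lemma}\label{lem:norm}
Let $\varepsilon>0$, $h\in(0,1]$ and $b\ge0$. Let $G\ge0$ satisfy $\int G\le\varepsilon$ and $G\lesssim\varepsilon h^{-d_\infty}+b$. In the independent model, suppose also that every level set $A=\{G>s\}$, $s>0$, satisfies $s\mu(A)\lesssim\varepsilon\mu(A)^\beta+b\mu(A)$. Then
\[
\|G\|_q\lesssim b+\varepsilon h^{-d_q},
\]
where in the critical case the last term is multiplied by $(1+\log(1/h))^{1/q}$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:minimax}, upper bound]
By Theorem \ref{thm:point}, it suffices to bound $\|G_\nu\|_q$ for $\varepsilon>0$. Apply Lemma \ref{lem:count} to the dyadic cubes of level at most $J$. Both $b=2^{Jd}\log n/n$ and the failure probability are $\lesssim r_q(n)$. We work on the event of that lemma.

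Put $h:=\varepsilon^{1/(\alpha+d_\infty)}$, so that $h^\alpha=\varepsilon h^{-d_\infty}$. By \eqref{eq:count}, an overloaded cube of side $z>h$ satisfies $z^\alpha\lesssim\varepsilon z^{-d_\infty}+b\le\varepsilon h^{-d_\infty}+b$. Hence $G_\nu\lesssim\varepsilon h^{-d_\infty}+b$.

The maximal overloaded cubes are disjoint, and $G_\nu$ vanishes outside them. On each such cube $Q$, it is constant and at most $\nu(Q)/\mu(Q)$. Thus $\int G_\nu\le\varepsilon$, and each level set $A=\{G_\nu>s\}$ is a disjoint union of dyadic cubes with $s\mu(A)\le\nu(A)$. So Lemma \ref{lem:norm} applies. Since $\varepsilon h^{-d_q}=\varepsilon^{1-d_q/(\alpha+d_\infty)}$, it gives the claim.
\end{proof}

\subsection{Lower Bounds for All Estimators}\label{sec:lower}

\begin{lemma}\label{lem:hard}
Fix $\kappa'>0$ and let $h=2^{-j}\le n^{-\kappa'}$. Suppose that $d_q>0$, or that we are in the critical case. There is a random density $u$ on $B$, non-random in the independent model, with the following properties. The constants may depend on $\kappa'$.
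\begin{enumerate}
\item[(a)] For each fixed $A$, $\int_Au\le C\mu(A)^\beta$ with probability at least $1-1/(2n)$.
\item[(b)] $\|u\|_{C^\alpha}\le Ch^{-\alpha-d_\infty}$.
\item[(c)] If $d_q>0$, then $\|u\|_q\asymp\|\bar u\|_q\asymp h^{-d_q}$, where $\bar u$ is obtained by averaging $u$ over each cube of level $j$. In the critical case, $\|u\|_q\asymp j^{1/q}$.
\end{enumerate}
\end{lemma}

The next lemma turns $u$ into a fixed number of admissible outliers.

\begin{lemma}\label{lem:couple}
Let $u$ satisfy (a), and let $\eta\le(1/8)\wedge(1/C)$ be a positive constant. Choose $\cO$ uniformly among the sets of size $\varepsilon n$, and draw the inliers from $\psi$. Given $u$, draw the outliers independently from $(1-\eta)\psi+\eta u$. Then, given $\cO$ alone, the law of the sample belongs to the model. Given $u$ alone, it is within total variation distance $1/4$ of an i.i.d.\ sample from
\[
g_u:=\psi+\eta\varepsilon(u-\psi).
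\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:minimax}, lower bound]
Both models contain clean samples from every $f\in\cF$. For clean samples, it is classical that the minimax expected $L_q$-loss is $\gtrsim r_q(n)$. This follows from Assouad's lemma for $q<\infty$ and Fano's lemma for $q=\infty$, applied to bump perturbations of $\psi$; see \citet[Chapter 2]{Tsy} and \citet[Section 6.3]{GN}. Truncating the loss at $1$ changes only constants, because estimators may be clipped to $[0,L]$.

For $\varepsilon>0$ we use the two-point argument of \citet{CGR}, averaged over $u$. If $d_q>0$, or in the critical case, let $h$ be the smallest number $2^{-j}$ with $h^{\alpha+d_\infty}\ge\varepsilon$. As $\varepsilon\le n^{-\kappa}$, Lemma \ref{lem:hard} provides a density $u$. In the remaining cases, take $u=\psi_Q$ for a cube of level $1$. It satisfies (a), has bounded H\"older norm, and has $\|u-\psi\|_q\gtrsim1$.

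For small $\eta$, we have $\|g_u\|_{C^\alpha}\le\|\psi\|_{C^\alpha}+1\le L$, so $g_u\in\cF$. Let $\omega$ be the contamination term in the theorem. By (c), for every realization of $u$,
\[
\|g_u-\psi\|_q=\eta\varepsilon\|u-\psi\|_q\ge2c\omega .
\]
Let $\PP_u$ be the law of the contaminated sample given $u$, and let $\PP'_u$ be that of a clean sample from $g_u$. By Lemma \ref{lem:couple}, every estimator satisfies
\[
\PP_u\bigl(\|\tilde f-\psi\|_q\ge c\omega\bigr)+\PP_u'\bigl(\|\tilde f-g_u\|_q\ge c\omega\bigr)\ge3/4 .
\]
Now average over $u$. The average of $\PP_u$ is a mixture, over $\cO$, of laws in the model with target $\psi$. Each $\PP_u'$ is in the model with target $g_u$. Hence some law in the model produces an error of at least $c\omega$ with probability at least $3/8$.
\end{proof}

\subsection{Error Analysis for MFRDE}\label{sec:forest}

Here $\alpha\le1$ and $R:=R_q(f_\cM)$. As an operator, $K=T^{-1}\sum_tP_t$, where $P_t$ averages over the leaves of tree $t$. Thus $K$ is symmetric, preserves integrals and contracts every $L_q$-norm. As a function of $x$, $K(x,y)$ is constant on each of the $2^{pd}$ cubes of level $p$.

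The \textit{shape} of $A^t(x)$ is the vector of its numbers of splits along the $d$ axes. For fixed $x$, it is multinomial with $p$ trials and equal probabilities. There are at most
\[
H:=(p+1)^{d-1}
\]
shapes. So, for every $T$, $K(x,\cdot)$ is supported in the union $U(x)$ of all possible leaves containing $x$, and $\mu(U(x))\le H2^{-p}$.

Small blocks fail because the median vanishes where the density is low.

\begin{lemma}\label{lem:empty}
For all $m,p,T$, we have $R\gtrsim1\wedge2^p/(mH)$.
\end{lemma}

Large blocks fail because the median then follows the mean, outliers included.

\begin{lemma}\label{lem:track}
Let $\Delta:=C\log n\,\bigl(2^p/m+\sqrt{2^p/n}\bigr)$ with $C$ large, and suppose $\Delta\le1/12$. Let the data be i.i.d.\ from any density $g$ on $B$. Given the trees, with probability at least $1-n^{-3}$ we have $|I-1|\le2\Delta$ and
\[
\|f_\cM-f\|_q\ge\tfrac12\|Kg-f\|_q-6(1+L)\Delta\qquad\text{for all }f\in\cF .
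\]
\end{lemma}

The last two lemmas bound the approximation error and the sample error from below.

\begin{lemma}\label{lem:bias}
For all $p,T$, there is $f\in\cF$ with $\E\|Kf-f\|_1\gtrsim\rho^p/(p+1)$.
\end{lemma}

\begin{lemma}\label{lem:var}
Fix $\kappa'>0$. If $n^{\kappa'}\le2^p\le n^{1-\kappa'}$, then $\sqrt{2^p/n}\lessapprox R+2^p/m$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:forest}]
Put $h:=2^{-p/d}$, so that $\rho^p=h^{\alpha_*}$.

\textbf{Lower bound.} We may assume $R\le\varphi$, and we have $\varphi\le n^{-c}$. Lemma \ref{lem:empty} then gives $2^p/H\lesssim mR\le n$. Hence $p\lesssim\log n$, $H\lessapprox1$ and
\begin{equation}\label{eq:block}
2^p/n\le2^p/m\lessapprox R .
\end{equation}
In particular, $\Delta$ is polynomially small in $n$. Lemma \ref{lem:track} with $g=f$ yields
\begin{equation}\label{eq:clean}
\E\bigl[\|Kf-f\|_q\wedge1\bigr]\lesssim R+\Delta\qquad(f\in\cF).
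\end{equation}
Since $\|Kf-f\|_1\le2\wedge\|Kf-f\|_q$, Lemma \ref{lem:bias} gives $\rho^p\lessapprox R+\Delta$. This forces $p\gtrsim\log n$. Now Lemma \ref{lem:var} applies, and together with \eqref{eq:block} it gives $\Delta\lessapprox R$. We have shown that
\begin{equation}\label{eq:two}
h^{\alpha_*}+(nh^d)^{-1/2}\lessapprox R .
\end{equation}

Next we prove $\varepsilon h^{-d_q}\lessapprox R$. For $d_q=0$ this follows from Theorem \ref{thm:minimax}. For $d_q>0$, take $u$ from Lemma \ref{lem:hard} at level $j=\lfloor p/d\rfloor$, independently of the trees, and contaminate as in Lemma \ref{lem:couple}. Given $u$ and the trees, the event of Lemma \ref{lem:track} for $g=g_u$ still has probability at least $1/2$. Therefore $\E[\|Kg_u-\psi\|_q\wedge1]\lesssim R+\Delta$. Combining this with \eqref{eq:clean} for $f=\psi$, we obtain
\[
\E[\varepsilon V\wedge1]\lessapprox R,\qquad V:=\|K(u-\psi)\|_q .
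\]
A most likely shape has probability at least $1/H$, and all its entries are at least $j$. Let $P_*$ average over the dyadic boxes of this shape, which refine the cubes of level $j$. Then $\E[Ku\mid u]\ge P_*u/H$ and $\|P_*u\|_q\ge\|\bar u\|_q$. By Jensen's inequality and (c),
\[
\E V\ge ch^{-d_q}/H-\|\psi\|_\infty\gtrsim h^{-d_q}/H,
\]
while $V\lesssim h^{-d_q}$ always. By concavity, $\E[\varepsilon V\wedge1]\gtrsim(\varepsilon h^{-d_q}\wedge1)/H$. As $R\le n^{-c}$, it follows that $\varepsilon h^{-d_q}\lessapprox R$.

Finally, $h^{\alpha_*}+(nh^d)^{-1/2}+\varepsilon h^{-d_q}\gtrsim\varphi$ for every $h>0$. With \eqref{eq:two}, this proves the lower bound.

\textbf{Upper bound.} Take $m=T=n$, and choose $p$ with $h\asymp n^{-1/(2\alpha_*+d)}\vee\varepsilon^{1/(\alpha_*+d_q)}$. Then $I=1$ and
\[
f_\cM-f=(Kf-f)+\frac1n\sum_{i\notin\cO}\bigl(K(\cdot,X_i)-Kf\bigr)-\frac{|\cO|}nKf+K\nu .
\]
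On a leaf of shape $(s_1,\dots,s_d)$, $f$ varies by at most $L\sum_i2^{-\alpha s_i}$, whose expectation is $Ld\rho^p$. Apply Hoeffding's inequality to the first term and Bernstein's inequality to the second, with a union bound over the cubes of level $p$. With probability at least $1-1/n$, the first three terms are uniformly $\lesssim\rho^p+\sqrt{2^p\log n/n}+\varepsilon$.

For the last term, apply Lemma \ref{lem:count} to the at most $H2^p$ possible leaves, with $b=2^p\log n/n$. Outside an event of probability $H2^p/n\lessapprox\varphi$, every histogram $P_t\nu$ satisfies the hypotheses of Lemma \ref{lem:norm}. Hence $\|K\nu\|_q\lessapprox b+\varepsilon h^{-d_q}$. By the choice of $h$, all these terms are $\lessapprox\varphi$.
\end{proof}

\section{Conclusion}

Under the outlier proportion exponent, the best possible contamination term is $\varepsilon^{1-d_q/(\alpha+d_\infty)}$, apart from one critical logarithm. The value of $d_q$ depends on whether the outliers are independent. Medians across scales attain this rate, whereas optimally tuned medians of forests attain $\varepsilon^{1-d_q/(\alpha_*+d_q)}$, as the ordinary forest does. Our lower bounds assume that $\varepsilon$ is polynomially small, and Theorem \ref{thm:forest} does not identify the logarithmic factors. MSRDE also needs $\alpha$ and $L$. Some such knowledge is to be expected, since \citet{LG} rule out simultaneous pointwise adaptation to $\alpha$ and $\varepsilon$ under arbitrary contamination.

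\appendix
\section{Proofs}\label{app}

\subsection{Proofs Related to Section \ref{sec:upper}}

\begin{proof}[Proof of Lemma \ref{lem:noise}]
By \eqref{eq:proj}, each summand of $n\xi_j(x)$ has modulus and variance at most $C2^{jd}$. Bernstein's inequality gives
\[
\PP\Bigl(|\xi_j(x)|>C\sqrt{2^{jd}z/n}+C2^{jd}z/n\Bigr)\le2e^{-z}\qquad(z>0).
\]
For $q<\infty$, since $2^{jd}\le n$, it follows that $\E\|\xi_j\|_q\lesssim\sqrt{2^{jd}/n}$. The sum of these bounds over $j\le J$ is $\lesssim r_q(n)$, and so is $2^{-J\alpha}$.

Now let $q=\infty$. On each cube of level $j$, $\xi_j$ is a polynomial of degree at most $\ell$. Its supremum there is at most a constant times its maximum over a grid of $(\ell+1)^d$ points. A union bound and $2^{Jd}\log n\lesssim n$ give $\E\|\xi_j\|_\infty\lesssim\sqrt{2^{jd}\log n/n}$. We sum this over the levels with $2^j\le(n/\log n)^{1/(2\alpha+d)}$. On all other levels, $2^{-j\alpha}\le r_\infty(n)$.
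\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:count}]
The first claim follows from Assumption \ref{ass:out}, a union bound and $\log n/n\le b\mu(A)$.

For the second, let $\bar\nu:=\E\nu$. Assumption \ref{ass:out} implies that the non-random measure $\bar\nu$ satisfies
\[
\bar\nu(A)\le c_U\bigl(\varepsilon\mu(A)^\beta+\log n/n\bigr)+1/n
\]
for all sets of positive volume. By independence and Chernoff's bound, with probability at least $1-|\cA|/n$ we have
\[
\nu(A)\le6\bar\nu(A)+2\log n/n\le6\bar\nu(A)+2b\mu(A)\qquad\text{for all }A\in\cA .
\]
The two outer expressions are additive in $A$, so the inequality between them extends to disjoint unions. Applying the bound on $\bar\nu$ to the union gives \eqref{eq:count}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:norm}]
Put $t:=\varepsilon h^{-d_\infty}\ge\varepsilon$. Interpolation gives
\[
\|G\|_q\le\|G\|_1^{1/q}\|G\|_\infty^{1-1/q}\lesssim\varepsilon h^{-d_\infty(1-1/q)}+\varepsilon+b .
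\]
This settles the general model. It also settles $\beta\in\{0,1\}$, where the two lines of \eqref{eq:dq} agree.

Consider the independent model with $0<\beta<1$, and put $r:=1/(1-\beta)$. For $s\ge C(b+\varepsilon)$, the level-set hypothesis gives $\mu(G>s)\lesssim(\varepsilon/s)^r$. If also $s\ge Ct$, the level set is empty. Therefore
\[
\int G^q\lesssim(b+\varepsilon)^q+\varepsilon^r\int_\varepsilon^{Ct}s^{q-r-1}\,ds .
\]
The last term is $\lesssim\varepsilon^q$ for $q<r$, and $\lesssim\varepsilon^q(1+\log(1/h))$ for $q=r$. For $q>r$, it is $\lesssim\varepsilon^rt^{q-r}=(\varepsilon h^{-d_q})^q$.
\end{proof}

\subsection{Proofs Related to Section \ref{sec:lower}}

\begin{proof}[Proof of Lemma \ref{lem:hard}]
Put $v:=h^d$ and $a:=\mu(A)$. For a cube $Q$ of level $j$, we have $\int_A\psi_Q\le\|\psi\|_\infty\,\mu(A\cap Q)/v$. A sum of such bumps over distinct cubes is smooth, with derivatives of order $k$ bounded by $C_kv^{-1}h^{-k}$. Its $C^\alpha$-norm is thus $\lesssim v^{-1}h^{-\alpha}$. Note also that $v^{\beta-1}=h^{-d_\infty}$.

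\textbf{Case 1:} $d_q>0$, and either the model is independent or $\beta=0$. Use Example \ref{ex:one}. Property (a) follows from $v^\beta(1\wedge a/v)\le a^\beta$, and (b) from the preceding paragraph. Both norms in (c) are of order $v^{\beta-1+1/q}=h^{-d_q}$.

\textbf{Case 2:} the critical case. Use Example \ref{ex:scale}, whose normalizing constant is of order one. Splitting the sum where $2^{-id}$ crosses $a$, we get
\[
\int_Au\lesssim\sum_{i\ge1}2^{-id\beta}(1\wedge a2^{id})\lesssim a^\beta,
\]
which is (a). Also $\|u\|_{C^\alpha}\lesssim\sum_{i\le j}2^{i(\alpha+d_\infty)}$, which gives (b). Since $1-1/q=\beta$, each of the $j$ disjointly supported summands has $L_q$-norm $\|\psi\|_q$. This gives (c).

\textbf{Case 3:} the general model with $d_q>0$ and $0<\beta<1$. Use Example \ref{ex:hidden}. As $N\asymp v^{-\beta}$, (b) holds, and both norms in (c) are of order $(Nv)^{1/q-1}\asymp h^{-d_q}$.

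For (a), we have $\int_Au\le\|\psi\|_\infty Z/N$ with $Z:=\sum_i\mu(A\cap Q_i)/v$. If $a\le v$, then $Z\le a/v\le(a/v)^\beta\le Na^\beta$ always. Now let $a>v$. The summands of $Z$ are independent and lie in $[0,1]$. Each group has volume at least $1/(2N)$, so $\E Z\le2Na$. Take $s:=C'Na^\beta$ with $C'\ge2e^2$. Then
\[
s\ge C'(a/v)^\beta\ge C'\bigl(1+\beta\log(a/v)\bigr),
\]
and Chernoff's bound gives $\PP(Z\ge s)\le(a^{1-\beta}/e)^s$. Hence
\begin{align*}
-\log\PP(Z\ge s)&\ge C'\bigl(1+\beta\log(a/v)\bigr)\bigl(1+(1-\beta)\log(1/a)\bigr)\\
&\ge C'\min\{\beta,1-\beta\}\log(1/v).
\end{align*}
Since $\log(1/v)\ge\kappa'\log n$, this exceeds $\log(2n)$ for a large constant $C'$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:couple}]
Fix $A$. On the event in (a), each outlier falls in $A$ with conditional probability at most $(\|\psi\|_\infty+1)\mu(A)^\beta$. For $c_U\ge6(\|\psi\|_\infty+1)$, Chernoff's bound shows that the inequality in Assumption \ref{ass:out} then fails with conditional probability at most $2^{-c_U\log n}\le1/(2n)$. So the assumption holds. If $u$ is non-random, the outliers are independent.

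Given $u$, both samples in the second claim can be generated in the same way. Draw a size, choose a uniformly random index set of that size, and sample independently from $u$ on this set and from $\psi$ elsewhere. The size is $\mathrm{Bin}(\varepsilon n,\eta)$ for the contaminated sample and $\mathrm{Bin}(n,\eta\varepsilon)$ for the clean one.

By \citet[Theorem 1]{BH}, $\mathrm{Bin}(k,\pi)$ is within total variation distance $\pi$ of $\mathrm{Poisson}(k\pi)$. The two sizes have the same mean, so their distance is at most $\eta+\eta\varepsilon\le1/4$.
\end{proof}

\subsection{Proofs Related to Section \ref{sec:forest}}

We need two facts about a scalar median of means. The proof of the first follows the normal-approximation approach of \citet{Min}.

\begin{lemma}\label{lem:scalar}
Let $Z_1,\dots,Z_n$ be i.i.d.\ in $[0,W]$, with mean $\theta$, variance $\sigma^2$ and average $\bar Z$. Let $M$ be the $\lceil S/2\rceil$-th smallest of the block means $Y_1,\dots,Y_S$.
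\begin{enumerate}
\item[(i)] With probability at least $1-n^{-d-3}$, $|M-\theta|\lesssim\log n\,(W/m+\sigma/\sqrt n)$.
\item[(ii)] $\Cov(M,\bar Z)\ge0$. If $W/m\le\sigma/(10\sqrt n)$, then $\Cov(M,\bar Z)\gtrsim\sigma^2/n$.
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume $\sigma>0$. By the Berry--Esseen theorem, the distribution function of $\sqrt m(Y_1-\theta)/\sigma$ is uniformly within $\gamma:=W/(\sigma\sqrt m)$ of the standard normal distribution function $\Phi$.

(i) Put $z:=\sqrt{(d+4)\log n/S}$ and $a:=\gamma+z$. Then $a\sigma/\sqrt m\lesssim W/m+\sigma\sqrt{\log n/n}$.

If $a\le1/5$, then $\Phi(5a)\ge1/2+a$. So each of the two events $\pm(Y_1-\theta)>5a\sigma/\sqrt m$ has probability at most $1/2-z$. By Hoeffding's inequality, $|M-\theta|>5a\sigma/\sqrt m$ has probability at most $2e^{-2Sz^2}\le n^{-d-3}$.

If $a>1/5$, then $\sigma/\sqrt m\lesssim W/m+\sigma\sqrt{\log n/n}$. Bernstein's inequality and a union bound give, with the required probability,
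\[
\max_s|Y_s-\theta|\lesssim\sigma\sqrt{\log n/m}+W\log n/m\lesssim\log n\,(W/m+\sigma/\sqrt n).
\]

(ii) Given $Y_2,\dots,Y_S$, the indicator $\eins\{M>y\}$ depends on $Y_1$ only if exactly $\lfloor S/2\rfloor$ of them exceed $y$. In that case it equals $\eins\{Y_1>y\}$. With $\pi_y:=\PP(Y_1>y)$, symmetry gives
\[
\Cov(M,\bar Z)=\Cov(M,Y_1)=\int_0^\infty\PP\bigl(\mathrm{Bin}(S-1,\pi_y)=\lfloor S/2\rfloor\bigr)\,\E\bigl[(Y_1-\theta)\eins\{Y_1>y\}\bigr]\,dy .
\]
The integrand is nonnegative. Under the additional hypothesis, $\gamma\le1/(10\sqrt S)$. For $\theta\le y\le\theta+\sigma/(10\sqrt n)$, we then have $|\pi_y-1/2|\le1/(5\sqrt S)$. By Stirling's formula, the first factor is
\[
\gtrsim S^{-1/2}\bigl(4\pi_y(1-\pi_y)\bigr)^{S/2}\gtrsim S^{-1/2}.
\]
The second factor is at least $(\sigma/\sqrt m)(1-\Phi(1)-\gamma)\gtrsim\sigma/\sqrt m$. Integrating over this range of $y$ proves the claim.
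\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:empty}]
If $p=0$, then $f_\cM\equiv1$ and $R\gtrsim1$. Let $p\ge1$ and $Q^*:=[1/2,1]^d$. Take clean data from
\[
f:=\theta\psi+(1-\theta)\psi_{Q^*}\in\cF,\qquad\theta:=1\wedge\frac{2^p}{16\|\psi\|_\infty mH}.
\]
For $x\in[0,1/2)^d$, every possible leaf containing $x$ lies in a half-space $\{y_i<1/2\}$. Thus $U(x)$ misses $Q^*$, and a block has a point in $U(x)$ with probability at most $m\theta\|\psi\|_\infty H2^{-p}\le1/16$.

If $\cM(x)>0$, at least half of the blocks have such a point. By Markov's inequality, this has probability at most $1/8$. Therefore
\[
R\ge\E\int_{[0,1/2)^d}\theta\psi(x)\,\eins\{\cM(x)=0\}\,dx\gtrsim\theta.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:track}]
Apply Lemma \ref{lem:scalar}(i) to $Z_i=K(x,X_i)$. Here $W=2^p$, $\theta=Kg(x)$ and $\sigma\le\sqrt{2^p\theta}\le2^{p/2}(1+\theta)$. Since $\Delta\le1/12$, there are $2^{pd}\le n^d$ cubes of level $p$. A union bound over them shows that, with probability at least $1-n^{-3}$,
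\[
|\cM-Kg|\le\Delta(1+Kg)\quad\text{on }B .
\]
Integrating gives $|I-1|\le2\Delta$, and hence $|f_\cM-Kg|\le6\Delta(1+Kg)$. It follows that
\[
\|f_\cM-f\|_q\ge\|Kg-f\|_q-6\Delta\bigl(1+L+\|Kg-f\|_q\bigr),
\]
and $6\Delta\le1/2$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:bias}]
Let $N\sim\mathrm{Bin}(p,1/d)$. Since $\E2^{-\alpha N}=\rho^p$, some $i\in\{0,\dots,p\}$ satisfies $2^{-\alpha i}\PP(N=i)\ge\rho^p/(p+1)$. Put $k:=i+2$ and
\[
w(x):=\sin(2\pi2^kx_1)\,\eins\{1/4\le x_1\le3/4\}\prod_{l=2}^d\bigl(1/4-|x_l-1/2|\bigr)_+ .
\]
Then $|w|\le1$, $\int w=0$, $\|w\|_2\asymp1$ and $\|w\|_{C^\alpha}\lesssim2^{\alpha k}$. As $\psi$ is bounded below on the support of $w$, we have $f_1:=\psi+c2^{-\alpha k}w\in\cF$ for small $c$.

The function $w$ has mean zero on every leaf that was split at most $k$ times along the first axis. Since each $P_t$ is an orthogonal projection,
\[
\E\|w-Kw\|_1\ge\E\langle w-Kw,w\rangle=\E\|w-P_1w\|_2^2\ge\|w\|_2^2\,\PP(N\le k).
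\]
By the triangle inequality, $\E\|Kf_1-f_1\|_1+\E\|K\psi-\psi\|_1\gtrsim\rho^p/(p+1)$. So one of $f_1$ and $\psi$ has the required property.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:var}]
We may assume $2^p/m\le c'\sqrt{2^p/(Hn)}$ for a small constant $c'$, since otherwise the claim is immediate. Then $\Delta\lesssim\log n\,\sqrt{2^p/n}\to0$.

Take clean data from $\psi$ and condition on the trees. Put $\xi:=n^{-1}\sum_iK(\cdot,X_i)-K\psi$, and let $\sigma^2(x)$ be the variance of $K(x,X_1)$. The Cauchy--Schwarz inequality on $U(x)$ gives
\[
\sigma^2(x)\ge\bigl(K\psi(x)\bigr)^2\Bigl(\frac{2^p}{H\|\psi\|_\infty}-1\Bigr).
\]
The set $\{K\psi\ge1/2\}$ has volume at least $1/(2\|\psi\|_\infty)$. On it, $\sigma^2(x)\gtrsim2^p/H$, so the additional hypothesis of Lemma \ref{lem:scalar}(ii) holds. Elsewhere the covariance in that lemma is nonnegative. Integrating over $x$, and then over the trees, gives
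\begin{equation}\label{eq:cov}
\E\langle\cM-\psi,\xi\rangle=\E\langle\cM,\xi\rangle\gtrsim\frac{2^p}{Hn}.
\end{equation}

On the other hand,
\[
\langle\cM-\psi,\xi\rangle=I\langle f_\cM-\psi,\xi\rangle+(I-1)\langle\psi,\xi\rangle .
\]
Here $\langle\psi,\xi\rangle$ is the centered average of the bounded variables $K\psi(X_i)$, so $\E|\langle\psi,\xi\rangle|\lesssim n^{-1/2}$. By Lemma \ref{lem:track} and Bernstein's inequality, outside an event of probability $2n^{-3}$ we have $|I-1|\le2\Delta$ and $\|\xi\|_\infty\lesssim\sqrt{2^p\log n/n}$. On the exceptional event we use $|\langle\cM-\psi,\xi\rangle|\le\|\cM-\psi\|_\infty\|\xi\|_1\lesssim n$. Since $\|f_\cM-\psi\|_1\le2(\|f_\cM-\psi\|_q\wedge1)$, \eqref{eq:cov} yields
\[
\frac{2^p}{Hn}\lesssim R\sqrt{\frac{2^p\log n}n}+\frac{2^{p/2}\log n}n+\frac1{n^2}.
\]
The last two terms are negligible compared with the left side, because $2^p\ge n^{\kappa'}$. Hence $\sqrt{2^p/n}\lessapprox R$.
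\end{proof}

\end{document}
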